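# Sharp Volume Certificates for Projected Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected randomized smoothing certifies a cylinder in the input space, and the certificate is scored by the volume of this cylinder inside the cube of feasible inputs. Pfrommer, Anderson and Sojoudi bounded this volume from below by applying Vaaler's theorem to a smaller cube. We prove an off-center extension of Vaaler's inequality, for arbitrary convex bodies, in which the only cost of leaving the center is the Cramér rate function of the uniform distribution. The resulting volume bound covers every radius and every norm in the projected space. It strictly improves the earlier bound, by a factor exponential in the input dimension for off-center inputs and low-dimensional projections. Its rate function and its Gaussian constant are both best possible. A version computed by convex programming is tight at every input, up to a factor whose exponent is the projected dimension.

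## 1 Introduction

Small, deliberately chosen perturbations can change the prediction of a neural network. Randomized smoothing (Cohen et al., 2019) counters this by producing, around each input, a region on which the prediction provably stays fixed. When such regions are not balls, they are usually compared by volume.

Pfrommer et al. (2023) smooth after projecting the cube $C^d=[-1/2,1/2]^d$ to $p<d$ dimensions. A certified ball of radius $R$ in the projected space then pulls back to a cylinder. Let $t$ be the smallest $\ell_\infty$-norm of a point with the same projection as the input, and let $\omega_p$ be the volume of the unit ball in $\mathbb R^p$. Their main theorem states that, for $R\le 1/2-t$, the feasible part of the cylinder has volume at least
$$
B(R)=\omega_pR^p(1-2R-2t)^{d-p}. \tag{1}
$$

Their proof uses Vaaler's theorem on central sections, so it first shrinks the cube until the axis of the cylinder passes through the center. Off center, this discards almost all of the volume when $p\ll d$. We avoid the loss by removing the symmetry assumption from Vaaler's argument.

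### 1.1 Contributions

Let $J$ be the Cramér rate function of the uniform law on $[-1/2,1/2]$.

1. We prove that every symmetric convex set $A\subseteq\mathbb R^d$ and every $z\in C^d$ satisfy
$$
\operatorname{vol}_d\big(C^d\cap(z+A)\big)\ \ge\ e^{-\sum_iJ(z_i)}\int_Ae^{-\pi\|y\|^2}dy .
$$
A version for nonsymmetric $A$ also holds.
2. We deduce that the factor $(1-2R-2t)^{d-p}$ in (1) may be replaced by $e^{-dJ(t)-\pi R^2}$, for all $R$. Here $J(t)\sim6t^2$ for small $t$, whereas (1) pays at least $2t$ per dimension, and no smaller rate is valid. A one-parameter refinement exceeds (1) whenever (1) is positive.
3. We give a convex program whose value matches the certified volume up to a factor $e^{O(p)}$ for incoherent projections, and $e^{O(p\log(ed/p))}$ for all projections, when $t$ is bounded away from $1/2$.

### 1.2 Related works

**Volumes of certified regions.** Yang et al. (2020) certify balls of several norms, and Eiras et al. (2022) certify anisotropic regions and compare them by volume. We know of no improvement of (1) in the literature. Convex volumes can be approximated in randomized polynomial time (Dyer et al., 1991), but our concern is with explicit deterministic bounds. The deterministic scheme of Gunluk (2026) needs separable constraints, which a general cylinder does not have.

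**Sections of the cube.** Vaaler (1979), building on the peakedness order of Kanter (1977), proved the case $z=0$ of our first contribution. Tang and Tkocz (2026) give stability estimates for central sections. Off center, König and Rudelson (2020) treat sections within distance $1/2$ of the origin, with a constant depending on the codimension. Jakimiuk et al. (2026) treat hyperplane sections of isotropic bodies in the corresponding range. The axes of our cylinders can lie at distance of order $\sqrt d$.

**Maximum entropy estimates.** Estimating volumes by exponential tilting is the method of Barvinok and Hartigan (2010). Barvinok and Rudelson (2024) show that it approximates sections of an orthant within a factor exponential in the codimension. A section of the cube has codimension $d+p$ in that form. Tilting directly in the cube and comparing entropies with a Gaussian would give our section bound with an extra factor $(6/(\pi e))^{p/2}$. Our inequality has no such loss and applies to every convex body. Our complementary upper bound follows their tilting approach.

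**Sources of the method.** The Gaussian prototypes of our bounds are the shift inequality of Borell (1977) and the shifted-ball estimates of Kuelbs et al. (1994). Taking an infimum over exponential tilts and treating one variable at a time is the capacity method of Gurvits (2008). Nakamura and Tsuji (2025) replaced symmetry by centering in the Gaussian correlation inequality. Our reduction to intervals is the localization method of Lovász and Simonovits (1993), in the extreme-point form of Fradelizi and Guédon (2004).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{vol}_k$ for $k$-dimensional volume, and $\mathcal N(\cdot)$ for the nullspace. A convex body is a compact convex set with nonempty interior, and a set $A$ is symmetric if $A=-A$. The probability measure on $\mathbb R^n$ with density $e^{-\pi\|y\|^2}$ is $\gamma_n$. We put
$$
\psi(\theta)=\log\frac{\sinh(\theta/2)}{\theta/2},\qquad J(s)=\sup_{\theta\in\mathbb R}\{\theta s-\psi(\theta)\},\qquad \mathcal J(z)=\sum_{i=1}^dJ(z_i).
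$$
The function $J$ is even and convex, with $J(s)=6s^2+O(s^4)$. It is smooth on $(-1/2,1/2)$, where $J'=(\psi')^{-1}$, and it tends to infinity at the endpoints.

## 2 Classifier architecture

We keep the classifier of Pfrommer et al. (2023). Fix $1\le p<d$ and a matrix $U\in\mathbb R^{d\times p}$ with $U^\top U=I_p$. Given a soft classifier $f_0$ on $\mathbb R^d$, set
$$
\tilde g(\tilde x)=\arg\max_c\ \mathbb E_{\epsilon\sim N(0,\sigma^2I_p)}f_0\big(U(\tilde x+\epsilon)\big)_c,\qquad g(x)=\tilde g(U^\top x).
$$
Let $u_1,\dots,u_d\in\mathbb R^p$ be the rows of $U$. The *coherence* of the projection is
$$
\kappa=\frac dp\max_i\|u_i\|^2\in[1,d/p].
$$
It will appear only in our upper bound.

## 3 Robustness certificates

Section 3.1 describes the certified region, and Section 3.2 bounds its volume. Section 3.3 compares the bound with (1) and shows that it is sharp. Section 3.4 discusses computation. The proofs are in Appendix A.

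### 3.1 Describing the certified region

**Definition 1.** Let $K\subseteq\mathbb R^p$ be a symmetric convex body. The classifier $\tilde g$ is *certified at $\tilde x$ on $K$* if it is constant on $\tilde x+K$.

Gaussian smoothing supplies a Euclidean ball $K$, and other smoothing distributions supply other norm balls. The next statement is immediate from the definition of $g$.

**Proposition 1** (Pfrommer et al., 2023). *If $\tilde g$ is certified at $U^\top x$ on $K$, then $g$ is constant on*
$$
\Delta_x(K)=\{x'\in\mathbb R^d:U^\top(x'-x)\in K\}.
$$

For $x\in C^d$, we write from now on
$$
V=\operatorname{vol}_d\big(C^d\cap\Delta_x(K)\big),\qquad t=\min\{\|x'\|_\infty:U^\top x'=U^\top x\},
$$
and we let $x^*$ attain the minimum.

### 3.2 Bounding the certified region volume

We begin with the geometric inequality on which everything else rests.

**Theorem 1.** *For every convex body $A\subseteq\mathbb R^d$ and every $z$ in the interior of $C^d$,*
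$$
\operatorname{vol}_d\big(C^d\cap(z+A)\big)\ \ge\ e^{-\mathcal J(z)}\inf_{\alpha\in\mathbb R^d}\int_Ae^{\alpha\cdot y-\pi\|y\|^2}dy .
$$

**Corollary 1.** *Let $z$ lie in the interior of $C^d$.*

*(a) Every symmetric convex set $A$ satisfies $\operatorname{vol}_d(C^d\cap(z+A))\ge e^{-\mathcal J(z)}\gamma_d(A)$.*

*(b) Every $k$-dimensional affine subspace $S$ through $z$ satisfies $\operatorname{vol}_k(C^d\cap S)\ge e^{-\mathcal J(z)}$.*

At $z=0$, part (b) is Vaaler's theorem. Since Theorem 1 needs no symmetry, we may place $z$ anywhere in the cylinder, including off its axis. For $\eta\in\mathbb R^p$ define
$$
H_K(\eta)=\inf_{\alpha\in\mathbb R^p}\int_{K-\eta}e^{\alpha\cdot y-\pi\|y\|^2}dy,
$$
so that $H_K(0)=\gamma_p(K)$. Our main result is the following.

**Theorem 2.** *Let $x\in C^d$, let $K\subseteq\mathbb R^p$ be a symmetric convex body, and put*
$$
L=\max_{z\in C^d}\ e^{-\mathcal J(z)}H_K\big(U^\top(z-x)\big). \tag{2}
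$$
*The objective in (2) is log-concave, and*
$$
V\ \ge\ L\ \ge\ e^{-dJ(t)}\gamma_p(K). \tag{3}
$$
*If $t<1/2$, then also*
$$
V\ \le\ \Big(\frac{26\,\kappa}{1-2t}\Big)^pL. \tag{4}
$$

When $p$ is not small compared with $d$, it can pay to shrink the cube part of the way.

**Corollary 2.** *If $t<1/2$, then for every $w\in[1-2t,1]$,*
$$
V\ \ge\ L_w:=w^d\exp\Big(-dJ\Big(\frac12-\frac{1-2t}{2w}\Big)\Big)\gamma_p(K/w).
$$
*For the Euclidean ball of any radius $R>0$,*
$$
L_w\ \ge\ \omega_pR^p\,w^{d-p}\exp\Big(-dJ\Big(\frac12-\frac{1-2t}{2w}\Big)-\frac{\pi R^2}{w^2}\Big). \tag{5}
$$

The endpoint $w=1$ is the closed form in (3). The endpoint $w=1-2t$ needs only the classical inequality of Vaaler.

### 3.3 Asymptotic behavior and sharpness of the bound

The bound (1) may be used with any smaller radius, so we compare against all of them.

**Proposition 2.** *Let $K$ be the Euclidean ball of radius $R$, and let $0<r\le\min\{R,1/2-t\}$. Then*
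$$
L_{1-2t}>B(r)\qquad\text{and}\qquad L_1\ \ge\ e^{-\pi/4}(1-2t)^p\,e^{d\delta(t)}B(r),
$$
*where $\delta(t)=-\log(1-2t)-J(t)$ is positive for $0<t<1/2$.*

For fixed $t>0$ and $p=o(d)$, the gain is therefore exponential in $d$, whatever the projection. For example, $\delta(0.4)\approx0.307$. By (4), no further gain exponential in $d$ over $L$ is possible at any such input. The closed form is also optimal in two respects.

**Proposition 3.** *Let $K$ be the Euclidean ball of radius $R$.*

*(a) If the columns of $U$ are coordinate vectors and $x=0$, then $V/\gamma_p(K)\to1$ as $R\to0$.*

*(b) Fix $p$, $R$ and $s\in(0,1/2)$. If the range of $U$ contains $\mathbf 1=(1,\dots,1)$ and $x=s\mathbf 1$, then $t=s$ and $d^{-1}\log V\to-J(t)$ as $d\to\infty$.*

By (a), the bound (3) cannot be multiplied by a constant greater than one, and $\gamma_p$ cannot be replaced by a narrower Gaussian. By (b), $J$ cannot be lowered at any point.

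### 3.4 Runtime and limitations

Corollary 2 needs only $t$, so it costs the same linear program as (1). Problem (2) is a convex program, and every feasible $z$ gives a valid bound. Completing the square gives
$$
H_K(\eta)=\inf_{c\in\mathbb R^p}e^{\pi\|c-\eta\|^2}\gamma_p(K-c).
$$
For a Euclidean ball, $c$ may be taken parallel to $\eta$. This leaves a one-dimensional minimization involving a noncentral chi-squared distribution function.

The factor in (4) deteriorates as $t\to1/2$. In that regime, estimates that carry a covariance determinant, like those of Barvinok and Rudelson, can be more accurate for sections. Our results sharpen the measurement of the certified region and do not enlarge the region itself.

## 4 Numerical comparison

Pfrommer et al. (2023) use $d=3072$ and $p=450$ for CIFAR-10, and they describe $R=0.5$ and $t=0.4$ as typical. The table evaluates the closed forms at these values. No classifier was trained or run.

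| Bound | $\log_{10}$ of the bound |
|---|---|
| (1), at its best radius | $-3160$ |
| (5) with $w=0.2$ (classical Vaaler inequality) | $-2298$ |
| (5) with $w=1$ | $-2195$ |
| (5) with $w=0.4$ | $-2047$ |

From the same four numbers, the guaranteed volume rises by more than 1100 orders of magnitude. About 250 of these come from the off-center inequality. The rest come from applying the classical inequality to the whole cylinder.

## 5 Conclusion

Vaaler's Gaussian comparison extends to every interior point of the cube, at the price of the large deviation rate of that point. For projected randomized smoothing, this gives a volume bound with the optimal dependence on the input dimension, for all radii and all norms. We leave open whether the exponent $dJ(t)$ in (3) can be replaced by $(d-p)J(t)$ in the limit of small $K$.

## A Supplementary material for Section 3

We use three standard facts.

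- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- Log-concave probability measures are closed under weak limits. On $\mathbb R$, each is a point mass or has a log-concave density (Borell, 1974).
- Suppose unit vectors $v_i$ in a Euclidean space $E$ and weights $c_i>0$ satisfy $\sum c_iv_iv_i^\top=I_E$. Then $\int_E\prod F_i(v_i\cdot y)^{c_i}dy\le\prod(\int F_i)^{c_i}$ for all measurable $F_i\ge0$. This is the Brascamp–Lieb inequality in the form of Ball (1989).

For nonnegative functions $m$ and $\varphi$ on $\mathbb R^n$, define the *capacity*
$$
\operatorname{Cap}_m(\varphi)=\inf_{\alpha\in\mathbb R^n}\int e^{\alpha\cdot y}\varphi(y)m(y)\,dy .
$$
We write $\operatorname{Cap}_\gamma$ when $m(y)=e^{-\pi\|y\|^2}$. Multiplying $\varphi$ by $e^{\beta\cdot y}$ does not change the capacity. By Jensen's inequality, the infimum is attained at $\alpha=0$ if $\varphi m$ has barycenter zero.

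We compare the uniform and Gaussian capacities on half-lines, then on log-concave functions of one variable, and finally in dimension $d$.

### A.1 Half-lines

For $l,r>0$ and $0<b<1$, put
$$
G(l,r)=\inf_\alpha\int_{-l}^re^{\alpha s}ds,\qquad \chi(b)=G(1-b,b),\qquad Q(l)=\inf_\alpha\int_{-l}^\infty e^{\alpha s-\pi s^2}ds .
$$
By Prékopa's theorem, $G$ is an infimum of log-concave functions, so it is log-concave. It is also positive and homogeneous of degree one, and hence concave. It is symmetric and nondecreasing in each variable. Thus $\chi$ is concave, symmetric about $1/2$, and nondecreasing on $(0,1/2]$. Moreover,
$$
G(l,r)=(l+r)\,\chi\Big(\frac{\min\{l,r\}}{l+r}\Big),\qquad \chi(b)=e^{-J(1/2-b)}=\inf_\theta\ e^{\theta b}\,\frac{1-e^{-\theta}}\theta. \tag{6}
$$
The choices $\theta=0$ and $\theta=1/b$ give $\chi(b)\le\min\{1,eb\}$. A given $\theta$ attains the infimum in (6) when $b$ equals
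$$
b(\theta)=\frac1\theta-\frac1{e^\theta-1},
$$
and at that point $\chi'=\theta\chi$. All numerical values of $\chi$ below come from these explicit formulas.

**Lemma 1.** *For $0<b<1$ and $0<l\le1$, we have $G(l,b)\ge\chi(b)Q(l)$.*

*Proof.* Let $\rho(l)=\inf_{0<b<1}G(l,b)/\chi(b)$. This function is concave, and $\rho(1)\ge1$ by monotonicity of $G$. We must show that $\rho\ge Q$ on $(0,1]$.

*Step 1: reduction to four values of $b$.* Let $(b_k,c_k)$, for $k=1,\dots,4$, be the points
$$
(0.2,\,0.544),\qquad(0.3,\,0.79),\qquad(0.375,\,0.92),\qquad(0.45,\,1).
$$
We claim that the polygonal line through the origin and these points lies above $\chi$. On $(0,b_1]$ this follows from $\chi(b)\le eb$. The tangents to $\chi$ at $b(4)$, $b(2)$ and $b(1)$, with coefficients rounded up, are
$$
0.0463+2.4766\,b,\qquad0.2691+1.7187\,b,\qquad0.5588+0.9602\,b .
$$
Checking endpoints shows that they lie below the segments over $[b_1,b_2]$, $[b_2,b_3]$ and $[b_3,b_4]$, respectively. This proves the claim.

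Now use concavity of $G(l,\cdot)$ for $b\le b_4$, and monotonicity together with $\chi\le1$ for $b\ge b_4$. We obtain
$$
\rho(l)\ge\min_k\rho_k(l),\qquad\text{where }\rho_k(l)=G(l,b_k)/c_k. \tag{7}
$$

*Step 2: three values of $l$.* Direct evaluation gives the following bounds.

| $\theta$ | 0.7 | 0.9 | 1.3 | 1.6 | 1.85 | 2.2 | 2.92 | 4.52 |
|---|---|---|---|---|---|---|---|---|
| $b(\theta)\le$ | .4422 | .4260 | .3947 | .3721 | .3540 | .3300 | .2855 | .2103 |
| $\chi(b(\theta))\ge$ | .980 | .967 | .934 | .904 | .876 | .835 | .745 | .565 |

By (6) and monotonicity of $\chi$, these yield lower bounds for $\rho_k(l)$.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $l=1/4$ | .810 | .682 | .634 | .613 |
| $l=1/2$ | .958 | .915 | .919 | .931 |
| $l=3/4$ | .986 | .990 | 1.02 | 1.08 |

Hence $\rho(1/4)\ge0.613$, $\rho(1/2)\ge0.915$ and $\rho(3/4)\ge0.986$.

*Step 3: $1/4\le l\le1$.* Since $\rho$ is concave, it suffices to bound $Q$ on each of three intervals by an affine function that lies below $\rho$ at both endpoints.

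On $[1/4,1/2]$, the choice $\alpha=-\pi/2$ gives
$$
Q(l)\le e^{\pi/16}\int_{1/4-l}^\infty e^{-\pi s^2}ds\le e^{\pi/16}(l+1/4).
$$
The endpoint values are below $0.609$ and $0.913$.

For the other two intervals, $\alpha=0$ gives $Q(l)\le\Phi(\sqrt{2\pi}\,l)$. Here $\Phi$ is the standard normal distribution function, which is concave on $[0,\infty)$. On $[1/2,3/4]$, use the tangent to $\Phi$ at $1.5$; the endpoint values are below $0.902$ and $0.983$. On $[3/4,1]$, use the tangent at $2.5$; the endpoint values are below $0.983$ and $0.994$.

*Step 4: for $l\le1/4$, the minimum in (7) is $\rho_4(l)$.* Let $\nu_b$ be the log-affine probability density on $[-l,b]$ with mean zero. Differentiating at the minimizing $\alpha$ gives $\partial_l\log G(l,b)=\nu_b(-l)$.

For $b<b'$, the difference $\nu_{b'}-\nu_b$ has zero integral and zero first moment, so it changes sign at least twice. It is positive on $(b,b']$ and changes sign at most once in $[-l,b]$. It is therefore positive at $-l$.

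It follows that each $\rho_k/\rho_4$ is nonincreasing in $l$. Taking $\theta=2$ in (6) gives $\rho_4(1/4)=0.7\,\chi(5/14)<0.62$. By Step 2, $\rho_k\ge\rho_4$ at $l=1/4$, and hence on all of $(0,1/4]$.

*Step 5: $\rho_4(l)\ge Q(l)$ for $l\le1/4$.* Put $\lambda_0=\sqrt{2\pi}$. Then
$$
\lambda_0^2\int_{-l}^{b_4}se^{-\lambda_0s}ds\ \ge\ (1-\lambda_0/4)e^{\lambda_0/4}-(1+\lambda_0b_4)e^{-\lambda_0b_4}\ >\ 0.698-0.689>0 .
$$
By convexity in $\alpha$, the minimizer for $G(l,b_4)$ is $\alpha=-\lambda$ with $\lambda>\lambda_0$. Next,
$$
\int_0^\infty e^{-\lambda_0s}\big(\mathbf 1_{[0,b_4]}(s)-e^{-\pi s^2}\big)ds=\frac{1-e^{-\lambda_0b_4}}{\lambda_0}-\sqrt e\,\Phi(-1)>0.269-0.262>0 .
$$
The integrand is nonnegative to the left of $b_4$ and negative to its right. Multiplying it by $e^{-(\lambda-\lambda_0)(s-b_4)}$ can only increase the integral, so the integral remains positive with $\lambda$ in place of $\lambda_0$. On $[-l,0]$ we use $1\ge e^{-\pi s^2}$. Altogether,
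$$
\rho_4(l)=\int_{-l}^{b_4}e^{-\lambda s}ds\ \ge\ \int_{-l}^\infty e^{-\lambda s-\pi s^2}ds\ \ge\ Q(l).\qquad\square
$$

### A.2 Log-concave functions of one variable

For $|\zeta|<1/2$, let $m_\zeta=e^{J(\zeta)}\mathbf 1_{(-1/2-\zeta,\;1/2-\zeta)}$.

**Lemma 2.** *Every bounded log-concave $\varphi:\mathbb R\to[0,\infty)$ with bounded support satisfies $\operatorname{Cap}_{m_\zeta}(\varphi)\ge\operatorname{Cap}_\gamma(\varphi)$.*

*Proof.* Put $a=1/2+\zeta$ and $b=1/2-\zeta$, so that $e^{-J(\zeta)}=G(a,b)=\chi(a)=\chi(b)$.

*Step 1: intervals.* Let $\varphi=\mathbf 1_{[-l,r]}$ with $l,r>0$. Then
$$
\operatorname{Cap}_{m_\zeta}(\varphi)=\frac{G(\min\{l,a\},\min\{r,b\})}{G(a,b)}.
$$

- If $l\le a$ and $r\le b$, this is at least $G(l,r)\ge\operatorname{Cap}_\gamma(\varphi)$.
- If $l\ge a$ and $r\ge b$, it equals $1\ge\operatorname{Cap}_\gamma(\varphi)$.
- If $l<a$ and $r>b$, Lemma 1 shows that it is at least $Q(l)\ge\operatorname{Cap}_\gamma(\varphi)$.

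The remaining case follows by reflection.

*Step 2: an extremal problem.* For general $\varphi$, we may assume that $0$ is interior to its support, since otherwise $\operatorname{Cap}_\gamma(\varphi)=0$. The Gaussian infimum is then attained. Absorbing the minimizing tilt into $\varphi$, we may assume that $\int se^{-\pi s^2}\varphi(s)\,ds=0$. It remains to show, for each fixed $\alpha$, that
$$
\int q\varphi\ge0,\qquad\text{where }q(s)=e^{\alpha s}m_\zeta(s)-e^{-\pi s^2}.
$$

Let $[-T,T]$ contain the support of $\varphi$. Let $\mathcal P$ be the set of log-concave probability measures $\nu$ on $[-T,T]$ with $\int se^{-\pi s^2}d\nu=0$. This set is weakly compact, and $q$ is bounded and lower semicontinuous. Hence the minimizers of $\int q\,d\nu$ over $\mathcal P$ form a nonempty compact set.

Among them, choose $\nu$ to maximize the continuous, strictly convex functional $\sum_{k\ge1}2^{-k}\big(\int(s/T)^kd\nu\big)^2$. Then $\nu$ is not a proper convex combination of two distinct members of $\mathcal P$. It suffices to prove that $\int q\,d\nu\ge0$.

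*Step 3: the extremizer.* If $\nu$ is a point mass, it sits at $0$, and $q(0)=e^{J(\zeta)}-1\ge0$.

Otherwise $\nu$ has a log-concave density $h$ with support $[-l,r]$, where $l,r>0$. Put $e_\beta(s)=\frac12h(0)e^{\beta s}$. The integral
$$
\int se^{-\pi s^2}\min\{h(s),e_\beta(s)\}\,ds
$$
is continuous in $\beta$. Its limit is positive as $\beta\to\infty$ and negative as $\beta\to-\infty$. Choose $\beta$ so that it vanishes, and write $h=h_1+h_2$ with
$$
h_1=\min\{h,e_\beta\},\qquad h_2=(h-e_\beta)_+ .
$$

The function $h_1$ is log-concave. So is $h_2=e_\beta\,(h/e_\beta-1)_+$, because $u\mapsto\log(e^u-1)$ is concave and increasing on $(0,\infty)$. Both are positive near $0$ and satisfy the centering constraint, so their normalizations lie in $\mathcal P$.

By the choice of $\nu$, the function $h_1$ is proportional to $h$. Continuity at $0$ gives $h_1=h/2$, so $h=h(0)e^{\beta s}\mathbf 1_{[-l,r]}$ almost everywhere. By Step 1 and the centering of $he^{-\pi s^2}$,
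$$
\int e^{\alpha s}m_\zeta h\ \ge\ \operatorname{Cap}_{m_\zeta}(h)\ \ge\ \operatorname{Cap}_\gamma(h)=\int e^{-\pi s^2}h .\qquad\square
$$

### A.3 The off-center inequality

*Proof of Theorem 1.* For $0\le k\le d$, let
$$
M_k(y)=\prod_{i\le k}e^{-\pi y_i^2}\prod_{i>k}m_{z_i}(y_i).
$$
Fix $k\ge1$. Write $y'$ for the coordinates other than $y_k$, and $M'(y')$ for the product of the corresponding factors. This product is log-concave and is the same in $M_{k-1}$ and $M_k$. For $\alpha'\in\mathbb R^{d-1}$, the function
$$
\varphi_{\alpha'}(y_k)=\int\mathbf 1_A(y)\,e^{\alpha'\cdot y'}M'(y')\,dy'
$$
is bounded, has bounded support, and is log-concave by Prékopa's theorem. Lemma 2 gives
$$
\operatorname{Cap}_{M_{k-1}}(\mathbf 1_A)=\inf_{\alpha'}\operatorname{Cap}_{m_{z_k}}(\varphi_{\alpha'})\ \ge\ \inf_{\alpha'}\operatorname{Cap}_\gamma(\varphi_{\alpha'})=\operatorname{Cap}_{M_k}(\mathbf 1_A).
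$$
Chain these inequalities and take $\alpha=0$ in the first capacity. This gives
$$
e^{\mathcal J(z)}\operatorname{vol}_d\big(C^d\cap(z+A)\big)\ \ge\ \operatorname{Cap}_{M_0}(\mathbf 1_A)\ \ge\ \operatorname{Cap}_\gamma(\mathbf 1_A).\qquad\square
$$

*Proof of Corollary 1.* A symmetric convex body has $\operatorname{Cap}_\gamma(\mathbf 1_A)=\gamma_d(A)$. A general symmetric convex set is either null or, up to a null set, an increasing union of such bodies. This proves (a).

For (b), apply (a) to the $\varepsilon$-neighborhood of the linear subspace $S-z$. Divide by $\omega_{d-k}\varepsilon^{d-k}$ and let $\varepsilon\to0$. The right side tends to $e^{-\mathcal J(z)}$. The volume of a parallel section is a log-concave function of its offset, and it is positive near $S$. It is therefore continuous at $S$, so the left side tends to $\operatorname{vol}_k(C^d\cap S)$. $\square$

### A.4 The certified volume

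*Proof of Theorem 2.*

*Step 1: the objective.* For fixed $\alpha$, the integral
$$
\int_Ke^{\alpha\cdot(y-\eta)-\pi\|y-\eta\|^2}dy
$$
is continuous and log-concave in $\eta$. Hence $H_K$ is upper semicontinuous and log-concave. It is also even. So the objective in (2) is log-concave and attains its maximum.

A separating hyperplane shows that $H_K$ vanishes outside the interior of $K$. For $\eta$ in the interior, the integral is coercive in $\alpha$ with positive definite Hessian. Its minimizer $\alpha(\eta)$ is therefore unique and smooth in $\eta$. At the minimizer, the integrand has barycenter $\eta$. Differentiating in $\eta$ then gives
$$
\nabla\log H_K(\eta)=-\alpha(\eta). \tag{8}
$$

*Step 2: the lower bounds.* Let $z$ be interior to $C^d$, and put $\eta=U^\top(z-x)$. The body
$$
A_n=\{Uy+v:\ y\in K-\eta,\ v\in\mathcal N(U^\top),\ \|v\|\le n\}
$$
satisfies $z+A_n\subseteq\Delta_x(K)$. It is an orthogonal product, so
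$$
\operatorname{Cap}_\gamma(\mathbf 1_{A_n})=H_K(\eta)\,\gamma_{d-p}\{\|v\|\le n\}.
$$
Theorem 1 and $n\to\infty$ give $V\ge L$. Choosing $z=x^*$ and using $\mathcal J(x^*)\le dJ(t)$ completes the proof of (3).

*Step 3: the maximizer.* Assume $t<1/2$. Let $z$ attain (2), and put $\eta=U^\top(z-x)$. Since $L>0$, the points $z$ and $\eta$ are interior to $C^d$ and $K$. Put $\theta_i=J'(z_i)$ and $\lambda=\nabla\log H_K(\eta)$. Stationarity gives $\theta=U\lambda$, and (8) gives
$$
L=e^{-\mathcal J(z)}\int_{K-\eta}e^{-\lambda\cdot y-\pi\|y\|^2}dy. \tag{9}
$$

Because $\log H_K$ is even and concave, $\theta\cdot(z-x^*)=\lambda\cdot\eta\le0$. Also,
$$
\theta_iz_i=\theta_i\psi'(\theta_i)=\frac{\theta_i}2\coth\frac{\theta_i}2-1\ \ge\ \frac{|\theta_i|}2-1 .
$$
Together with $\theta\cdot x^*\le t\sum_i|\theta_i|$, these imply
$$
\sum_i|\theta_i|\le\frac{2d}{1-2t}. \tag{10}
$$

*Step 4: tilting.* Let $Z_1,\dots,Z_d$ be independent, with densities $h_i(s)=e^{\theta_is-\psi(\theta_i)}$ on $[-1/2,1/2]$. Then $Y=U^\top(Z-z)$ has mean zero and a log-concave density $f$. On the cube, the joint density of $Z$ equals $e^{\mathcal J(z)+\lambda\cdot Y}$. Therefore
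$$
V=e^{-\mathcal J(z)}\int_{K-\eta}e^{-\lambda\cdot y}f(y)\,dy. \tag{11}
$$
In view of (9), it remains to bound $f$ by a multiple of $e^{-\pi\|y\|^2}$.

*Step 5: the height of $f$.* Each value of $f$ is the integral of $\prod_i h_i$ over a translate of $E=\mathcal N(U^\top)$. The projection of the $i$th coordinate vector onto $E$ has squared length $c_i=1-\|u_i\|^2$, and these projections decompose the identity on $E$. The Brascamp–Lieb inequality gives
$$
M:=\sup f\ \le\ \prod_i\Big(c_i^{-1/2}\int h_i^{1/c_i}\Big)^{c_i}\ \le\ \prod_ic_i^{-c_i/2}\,\|h_i\|_\infty^{1-c_i}.
$$
A factor with $c_i=0$ is constant on the translate and is read as $\|h_i\|_\infty$. We have
$$
c^{-c}\le e^{1-c},\qquad\sum_i(1-c_i)=p,\qquad\|h_i\|_\infty=\frac{|\theta_i|}{1-e^{-|\theta_i|}}\le1+|\theta_i| .
$$
The weighted arithmetic-geometric mean inequality and (10) now give
$$
M\ \le\ e^{p/2}\Big(1+\frac1p\sum_i\|u_i\|^2|\theta_i|\Big)^p\ \le\ \Big(\frac{3\sqrt e\,\kappa}{1-2t}\Big)^p. \tag{12}
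$$

*Step 6: the decay of $f$.* The expansion $\psi(\theta)=\sum_{n\ge1}\log\big(1+\theta^2/(4\pi^2n^2)\big)$ shows that $\psi''\le1/12$. Hence $\mathbb Ee^{\xi\cdot Y}\le e^{\|\xi\|^2/24}$ for all $\xi\in\mathbb R^p$.

Fix $y$. By log-concavity,
$$
f\Big(\frac{2y+v}3\Big)\ \ge\ f(y)^{2/3}f(v)^{1/3}\ \ge\ \Big(\frac{f(y)}M\Big)^{2/3}f(v).
$$
Changing variables and using $\mathbb Ee^{\xi\cdot Y/3}\ge1$, we get
$$
e^{\|\xi\|^2/24}\ \ge\ 3^{-p}\int f\Big(\frac{2y+v}3\Big)e^{\xi\cdot(2y+v)/3}dv\ \ge\ 3^{-p}\Big(\frac{f(y)e^{\xi\cdot y}}M\Big)^{2/3}.
$$
With $\xi=8y$, this reads $f(y)\le3^{3p/2}Me^{-4\|y\|^2}$. Since $4>\pi$ and $3^{5/2}\sqrt e<26$, the bound (4) follows from (9), (11) and (12). $\square$

*Proof of Corollary 2.* Put $c=\frac{1-w}{2t}x^*$, with $c=0$ if $t=0$. Then $c+wC^d\subseteq C^d$. The point $z=(x^*-c)/w$ satisfies
$$
\|z\|_\infty=\frac12-\frac{1-2t}{2w}.
$$
Let $A=\{y:U^\top y\in K\}$, so that $\Delta_x(K)=x^*+A$. By Corollary 1(a),
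$$
V\ \ge\ w^d\operatorname{vol}_d\big(C^d\cap(z+A/w)\big)\ \ge\ w^de^{-\mathcal J(z)}\gamma_p(K/w)\ \ge\ L_w .
$$
For (5), bound the Gaussian density on $K/w$ from below by $e^{-\pi R^2/w^2}$. $\square$

### A.5 Comparison and sharpness

*Proof of Proposition 2.* The bounds $L_w$ increase with $K$, so (5) also holds with $r$ in place of $R$. Put $s=r/(1-2t)\in(0,1/2]$. Then
$$
L_{1-2t}\ge\omega_pr^p(1-2t)^{d-p}e^{-\pi s^2},\qquad B(r)=\omega_pr^p(1-2t)^{d-p}(1-2s)^{d-p}.
$$
The first claim follows from $e^{-\pi s^2}\ge1-\pi s^2>1-2s\ge(1-2s)^{d-p}$.

The second follows by comparing $L_1\ge\omega_pr^pe^{-dJ(t)-\pi/4}$ with $B(r)\le\omega_pr^p(1-2t)^{d-p}$.

Finally, $e^{\delta(t)}=\chi(b)/(2b)$ with $b=1/2-t$. The function $\chi$ is concave, with $\chi(0+)=0$, $\chi(1/2)=1$ and $\chi'(1/2)=0$. Hence $\chi(b)>2b$ on $(0,1/2)$. $\square$

*Proof of Proposition 3.* In (a), $V=\omega_pR^p$ for $R\le1/2$, and $\gamma_p(K)/(\omega_pR^p)\to1$ as $R\to0$.

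In (b), every point with the same projection as $x$ has coordinate sum $ds$, so $t=s$. Every point of $\Delta_x(K)$ has coordinate sum at least $dt-R\sqrt d$. For large $d$, Chernoff's bound and (3) give
$$
e^{-dJ(t)}\gamma_p(K)\ \le\ V\ \le\ e^{-dJ(t-R/\sqrt d)}.
$$
The claim follows from the continuity of $J$. $\square$
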